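# Universality of Optimal Categorial Grammars and the Limits of Their Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every recursively enumerable family of regular languages has an exact copy among the languages of optimal categorial grammars over six words. The copy consists of all optimal languages lying between a finite sample and one categorial language. It follows that, over six or more words, no learnable class of optimal languages is maximal. The optimal languages that can be added to every such class form a learnable class, but this class is $\Sigma^0_2$-complete and has neither a prudent nor a conservative learning function. It is also undecidable whether a finite set of structures is the language of an optimal grammar. Learning is from structures, by computable functions that conjecture categorial grammars.

**Keywords** CATEGORIAL GRAMMAR, LEARNING, OPTIMAL UNIFICATION, UNDECIDABILITY

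## 1 Introduction

Kanazawa (1998) shows that rigid categorial grammars are learnable from structures and that optimal grammars are not. Both classes come from discovery procedures. The first arises from ordinary unification (Buszkowski 1987, van Benthem 1987). The second arises from the optimal unification of Buszkowski and Penn (1990), which merges the types of a word for as long as it can.

Several ways of narrowing this gap have been proposed. Kanazawa selects outputs of least cardinality, and Dziemidowicz (2002) considers more general notions of minimality. Marciniec (2004, 2005) prescribes the order of unification and obtains the learnable class of semi-rigid grammars. Related classes of ambiguous grammars, and the complexity of learning them, are studied by Besombes and Marion (2008) and by Costa Florêncio and Fernau (2012).

These results leave open where the search ends. Is there a maximal learnable class between the rigid and the optimal grammars? Can the optimal languages that obstruct learning be recognized by a condition on their grammars, as semi-rigidness can?

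In this paper we answer both questions in the negative, for every lexicon of at least six words. Both answers come from a universality theorem (Theorem 10). Given any recursively enumerable set of finite automata, we construct a finite sample and a categorial language such that the optimal languages between them are exactly the codes of the languages of these automata. We deduce the following.

- Every learnable class of optimal languages has a learnable proper extension of the same kind (Theorem 15).
- Learnability of the class of optimal languages between a given sample and a given categorial language is $\Pi^0_3$-complete (Theorem 16).
- The *safe* languages, which can be added to every learnable class of optimal languages, form a learnable class containing the rigid ones. Every learnable class containing them is $\Sigma^0_2$-hard (Theorem 17).

The construction also shows that one cannot decide whether the procedure of Buszkowski and Penn is able to discover a given language (Theorem 11). It needs types of unbounded order, since optimal grammars of any bounded order are learnable (Proposition 14).

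The main idea is that *failure* of unification carries positive information. Through the occurs check, it can force two variables to coincide. This lets optimality express inclusion dependencies and a functional dependency, a combination known to lead to undecidability (Mitchell 1983, Chandra and Vardi 1985). The learning-theoretic arguments are those of Gold (1967) and Angluin (1980). A different kind of universality, concerning single string languages of rigid grammars, is proved by Vishnikin and Okhotin (2025).

## 2 Preliminaries

Our notation follows Marciniec (2005). The *structures* over a finite lexicon $V$ are the words of $V$ and the expressions $(A_1,\dots,A_n)_i$, $n\ge2$, where the structure $A_i$ is the *functor* and the other $A_j$ are *arguments*. *Types* are the structures over the *primitive* types, which are the variables and the constant $\mathsf S$. Substitutions fix $\mathsf S$.

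Passing repeatedly to the functor, we reach the *head* of a structure. The arguments met on the way are *its arguments*. For a type, the types visited, including itself, are its *tails*, and the type *ends in* the last of them. We write

$$AB=(A,B)_1,\qquad t\to t'=(t',t)_1,\qquad t\backslash t'=(t,t')_2,\qquad [t_1,\dots,t_k]=t_1\to\cdots\to t_k\to\mathsf S .$$

Juxtaposition associates to the left and $\to$ to the right.

A *grammar* $G$ is a finite set of assignments $v\mapsto t$. It is *rigid* if each word has at most one type. If $A_i$ has type $(t_1,\dots,t_n)_i$ and $A_j$ has type $t_j$ for $j\ne i$, then $(A_1,\dots,A_n)_i$ has type $t_i$. The *category* $\mathsf{CAT}_G(t)$ is the set of structures of type $t$, and $\mathsf{FL}(G)=\mathsf{CAT}_G(\mathsf S)$ is the set of *sentences*. By $\mathsf{Tp}(G)$ we denote the set of all subtypes of assigned types. The arguments of these are the *argument types* of $G$.

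The languages $\mathsf{FL}(G)$ are called *categorial*. They are regular tree languages, so inclusion between them is decidable. Conversely, a regular tree language whose substructures have boundedly many arguments is effectively categorial. To see this, use the states of a deterministic tree automaton as variables. Give each word one type for each way of heading a structure within the bound, and add a copy ending in $\mathsf S$ when the resulting state is accepting.

A grammar is *trim* (has no useless type) if every member of $\mathsf{Tp}(G)$ labels a node in a derivation of a sentence. It is *optimal* if it is trim and no two distinct types of one word are unifiable. Variables are not renamed apart, so $x$ and $x\backslash\mathsf S$ are not unifiable. An *optimal language* is a nonempty language of an optimal grammar. Optimality of a grammar is decidable.

The *general form* $\mathsf{GF}(D)$ of a finite nonempty sample $D$ is the grammar obtained by giving $\mathsf S$ to each member of $D$, a new variable to each argument occurrence, and the types thus determined to the words. A substitution $\eta$ is an *optimal unifier* if it is a most general unifier of the partition it induces on the types of each word, and distinct resulting types of a word are not unifiable. The procedure of Buszkowski and Penn outputs the grammars $\eta[\mathsf{GF}(D)]$ for such $\eta$. These grammars are optimal (Kanazawa 1998). We call their languages *discoverable*.

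If a rigid grammar generates $D$, then $\mathsf{GF}(D)$ has a most general unifier $\eta$, and the grammar includes an instance of $\eta[\mathsf{GF}(D)]$ (Buszkowski and Penn 1990).

**Proposition 1** *Let $G$ be trim and $t\in\mathsf{Tp}(G)$. Then $\mathsf{CAT}_G(t)\neq\emptyset$, and every derivation of type $t$ extends to a derivation of a sentence. Apply a structure of type $t$ to arbitrary structures having the types of all the arguments of $t$. The result is a sentence if $t$ ends in $\mathsf S$, and occurs as an argument in a sentence otherwise.*

*Proof* Substitute the derivation at a node labelled $t$. For the last claim, a node labelled by a variable is neither the root of a sentence nor a functor. □

In particular, a structure that is never a functor in $\mathsf{FL}(G)$ has only primitive types. Also, a trim grammar for a language of binary structures has only binary types. All our constructions are binary, so the results hold equally in the binary setting of Kanazawa (1998).

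**Proposition 2** *Two types that differ only in their primitive subtypes are unifiable.*

*Proof* Substitute $\mathsf S$ for every variable. □

The next fact is essentially due to Kanazawa (1998).

**Proposition 3** *For every nonempty trim $G$ there is a finite $E\subseteq\mathsf{FL}(G)$ such that every rigid grammar generating $E$ includes a substitution instance of $G$.*

*Proof* For $t\in\mathsf{Tp}(G)$ fix $A_t\in\mathsf{CAT}_G(t)$ and a context $C_t$, that is, a sentence with a hole at a node labelled $t$. Let $C_{\mathsf S}$ be the bare hole. Put into $E$ all $C_t[A_t]$, all $C_t[v]$ with $v\mapsto t$, and, for each $t=(t_1,\dots,t_n)_i$, the sentence $C_{t_i}[(A_{t_1},\dots,A_t,\dots,A_{t_n})_i]$ with $A_t$ in place $i$.

Let a rigid $H$ generate $E$. In $H$ a structure has at most one type. Descending from the root, we see that a context admits at most one type for its hole. Let $h(t)$ be the type of $A_t$ in $H$. The sentences of $E$ show that $h(\mathsf S)=\mathsf S$, that $h$ commutes with the formation of types, and that $h[G]\subseteq H$. □

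## 3 Relaxing Optimality

We first show that the requirement of non-unifiability can be directed at chosen pairs of words.

**Definition 1** In a *marked lexicon* every word is *strict* or *free*, and the free words come in pairs $v,\bar v$ of *opposites*. A grammar over it is *admissible* if it is trim, distinct types of a strict word are never unifiable, and no type of a free word is unifiable with a type of its opposite.

**Definition 2** A language is *plain* if none of its members is a proper substructure of a member.

Number the strict words and the pairs of opposites by distinct integers $i\ge1$. Over the five words $\mathsf{w,d,e,f,n}$ let

$$W_i(A,B)=(\mathsf d,\ \mathsf w\,A\,B\,\underbrace{\mathsf d\cdots\mathsf d}_{i})_2 .$$

Put $v^*=W_i(\mathsf d,\mathsf d)$ for a strict word with number $i$. Put $v^*=W_i(\mathsf n,\mathsf e)$ and $\bar v^*=W_i(\mathsf f,\mathsf n)$ for a pair with number $i$. The *code* $A^*$ of a structure results from replacing each word $v$ by $v^*$. Finally let

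$$L^\circ=\{A^*:A\in L\}\cup\{\mathsf{n\,d},\ \mathsf{n\,n}\}.$$

**Proposition 4** *Let $L$ be nonempty and plain. Then $L^\circ$ is plain, and $L^\circ$ is optimal iff $L$ is the language of an admissible grammar.*

*Proof* The substructures of $A^*$ are the codes of the substructures of $A$, single words, and *incomplete* structures $\mathsf w A_1\cdots A_j$ whose arguments are words. Those of the last two kinds are not codes. Hence coding is injective and $L^\circ$ is plain. Moreover, a substructure of $A^*$ whose functor is a code is itself a code, and so are the arguments next to that functor.

Let $G$ be admissible with $\mathsf{FL}(G)=L$. Since $L$ is plain, $\mathsf S$ is not an argument type of $G$. Take new variables $\delta,\epsilon,\phi$ and put

$$\iota_1=\delta\to\mathsf S,\qquad \iota_{k+1}=\iota_k\to\mathsf S,\qquad \omega_i(s,s',t)=s\to s'\to\underbrace{\delta\to\cdots\to\delta}_{i}\to(\delta\backslash t).$$

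Each $\iota_k$ is a proper subtype of the later ones, so no two are unifiable. Number the assignments of $G$ by $k=1,\dots,N$. If the $k$-th gives $t$ to a word with number $i$, give $\mathsf w$ the type $\omega_i(\delta,\delta,t)$, $\omega_i(\iota_k,\epsilon,t)$ or $\omega_i(\phi,\iota_k,t)$, according to the code of that word. Add $\mathsf d\mapsto\delta$ and $\mathsf n\mapsto\iota_1,\dots,\iota_{N+1}$. Add $\mathsf e\mapsto\epsilon$ and $\mathsf f\mapsto\phi$ if these variables were used.

The types of incomplete structures have a tail $\delta\backslash t$, so they are not argument types. The categories of $\delta,\epsilon,\phi,\iota_k$ contain just the corresponding word. It follows that the new grammar is trim and generates $L^\circ$. Two types of $\mathsf w$ with different $i$ clash in the direction of an argument. Two with the same $i$ fail to unify because of the $\iota_k$, if they come from the same free word, and by admissibility otherwise.

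Conversely, let $G'$ be optimal with $\mathsf{FL}(G')=L^\circ$. Let $G$ assign $t$ to $v$ iff $v^*$ has type $t$ in $G'$. By induction, $A$ has in $G$ the same types as $A^*$ has in $G'$, so $\mathsf{FL}(G)=L$. Descending through subtypes, by Proposition 1 and the first paragraph, we find that every member of $\mathsf{Tp}(G)$ is the type of a code. Its derivation extends to a derivation of a coded sentence. Hence $G$ is trim.

The words $\mathsf{d,e,f}$ are neither functors nor sentences. So each of them that occurs has a single type, which is a variable. Call these variables $\delta,\epsilon,\phi$. Distinct types $t,t'$ of a strict word now give distinct types $\omega_i(\delta,\delta,t)$ and $\omega_i(\delta,\delta,t')$ of $\mathsf w$. Therefore $t$ and $t'$ are not unifiable.

Types $t$ of $v$ and $t'$ of $\bar v$ give types $\omega_i(\iota,\epsilon,t)$ and $\omega_i(\phi,\iota',t')$ of $\mathsf w$, where $\iota,\iota'$ are types of $\mathsf n$. Nothing else can replace an occurrence of $\mathsf e$ or $\mathsf f$ in a sentence, so the categories of $\epsilon$ and $\phi$ are $\{\mathsf e\}$ and $\{\mathsf f\}$. Thus $\delta,\epsilon,\phi$ are distinct, and $\epsilon,\phi$ do not occur in $t,t'$.

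By Proposition 1, a type of $\mathsf n$ is a variable or has the form $s\to\mathsf S$, with $s$ a type of $\mathsf n$ or $\mathsf d$. So $\epsilon,\phi$ do not occur in $\iota,\iota'$ either. A unifier $\theta$ of $t$ and $t'$, modified by $\phi\mapsto\theta(\iota)$ and $\epsilon\mapsto\theta(\iota')$, would therefore unify two distinct types of $\mathsf w$. Hence $G$ is admissible. □

An optimal grammar may derive one sentence in many ways, whereas the discovery procedure uses each example once. A sixth word $\mathsf m$ removes this difference. Let $L^+$ be the closure of $L$ under $A\mapsto\mathsf mA$.

**Proposition 5** *Let $U$ be a plain language in which $\mathsf m$ does not occur, and let $A_0\in U$.*

*(i) If $L\subseteq U$ is optimal, then $L^+$ is discoverable.*

*(ii) If $L'$ is optimal and $\{\mathsf mA_0,\mathsf m(\mathsf mA_0)\}\subseteq L'\subseteq U^+$, then $L'=L^+$ for an optimal $L\subseteq U$.*

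*Proof* (i) Add $\mathsf m\mapsto\mathsf S\to\mathsf S$ to an optimal grammar for $L$. Since $\mathsf S$ was not an argument type, the result $G$ is an optimal grammar for $L^+$. Let $\overline G$ be the rigid grammar with a separate copy of a word for each of its types in $G$. Take $E$ for $\overline G$ from Proposition 3.

Let $E'$ consist of $\mathsf mA$ and $\mathsf m(\mathsf mA)$ for one $A\in E$, and of all members of $E$, prefixed with so many $\mathsf m$'s that the members of $E'$ have distinct lengths. A rigid grammar generating $E'$ gives $\mathsf m$ the type $\mathsf S\to\mathsf S$, and so it generates $E$. Thus $\overline G$ and $\eta[\mathsf{GF}(E')]$, for a most general unifier $\eta$, are instances of each other. We may assume that they are equal.

Identifying the copies of each word maps $E'$ injectively onto a sample $D$ with $\eta[\mathsf{GF}(D)]=G$. The partition induced by $\eta$ is the partition into copies. Since $G$ is optimal, $\eta$ is an optimal unifier.

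(ii) Take an optimal grammar for $L'$. Members of $U^+$ are never functors in $U^+$, so every type of $\mathsf m$ is $p\to p'$ with $p,p'$ primitive. By Proposition 2 there is only one such type, and the two given sentences force it to be $\mathsf S\to\mathsf S$. Deleting $\mathsf m$ leaves a grammar $G$ whose language $L$ satisfies $L'=L^+$.

In $U^+$, a functor without $\mathsf m$ takes only arguments without $\mathsf m$. Descending through subtypes, we see that every member of $\mathsf{Tp}(G)$ is the type of a structure without $\mathsf m$. Extend its derivation to a sentence and remove the initial $\mathsf m$'s. This shows that $G$ is trim, hence optimal. □

## 4 Unification and Programs

**Example 1** Let $u,v$ be variables other than $y,z$. The types $[u,v]$ and $[[y,z],z]$ are unifiable iff $u\ne v$. So if an admissible grammar gives them to opposite words, then $u=v$.

We use this test to make admissible grammars describe finite models of logic programs. Condition (M1) below is the supportedness of Apt et al. (1988). We do not require closure under the clauses.

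**Definition 3** A *program* $\Pi$ is a finite set of clauses $H\leftarrow J_1,\dots,J_k$, $k\ge0$. The *conclusion* $H$ and the *premises* $J_j$ have the form $R(x_1,\dots,x_r)$, with $r\geq1$ and with variables $x_j$.

The *base* predicates $\mathit{Zero}(x)$, $\mathit{Pred}(x,y)$, $\mathit{Sel}(x)$ occur in no conclusion. The first two are assumed to occur in $\Pi$. The *visible* predicates are $\mathit{Init}(x)$, $\mathit{Fin}(x)$ and $\mathit{Edge}_a(x,y)$, for $a$ in a finite alphabet. Either none of them occurs, or each occurs in the conclusion of exactly one clause.

**Definition 4** A *fact* is an expression $R(u_1,\dots,u_r)$ with arbitrary *elements* $u_j$. An instance of a clause *lies in* a set of facts if its conclusion and premises belong to that set. A *model* of $\Pi$ is a finite set $M$ of facts, with predicates from $\Pi$, such that:

- (M1) every fact of $M$ with a non-base predicate is the conclusion of an instance lying in $M$;
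- (M2) every clause has an instance lying in $M$;
- (M3) for each $u$, at most one of the facts $\mathit{Zero}(u)$ and $\mathit{Pred}(u,v)$, with $v$ arbitrary, is in $M$, and $M$ has at most one fact with predicate $\mathit{Sel}$;
- (M4) in the automaton formed by the visible facts, every state is reachable from an initial state.

Fix a program $\Pi$. Its marked lexicon has the following *principal* words.

- The strict ones are $\mathsf c_{\mathit{Pred}}$, $\mathsf c_{\mathit{Sel}}$ and the *tags*. The tags are $\mathsf{box}$, $\mathsf{st}$ and the predicate symbols.
- The free ones are $\mathsf{el}$, $\mathsf{lo}$, $\mathsf{hi}$, $\mathsf c_{\mathit{Zero}}$, a word $\mathsf b_R$ for each predicate $R$, and a word $\mathsf c_\gamma$ for each clause $\gamma$.

We omit $\mathsf c_{\mathit{Sel}}$ if $\mathit{Sel}$ does not occur, and $\mathsf{st}$ if no visible predicate does.

The only *witness* of a base predicate $R$ is $\mathsf c_R$. The witnesses of any other $R$ are the structures $\mathsf c_\gamma\mathsf b_{R_1}\cdots\mathsf b_{R_k}$, where $\gamma$ has $R$ in its conclusion and $R_1,\dots,R_k$ in its premises. The *principal sentences* are

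$$\begin{array}{ll}
\mathsf b_R\ \mathsf{box}\ A & \text{for each witness } A \text{ of each } R,\\
A\ R\ \underbrace{\mathsf{el}\cdots\mathsf{el}}_{r} & \text{for each witness } A \text{ of each non-visible } r\text{-ary } R\neq\mathit{Pred},
\end{array}$$

$$\mathsf c_{\mathit{Pred}}\ \mathit{Pred}\ \mathsf{hi}\ \mathsf{el}\ \mathsf{el},\qquad \mathsf{hi}\ \mathit{Zero}\ \mathsf{lo},\qquad \mathsf{lo}\ \mathit{Zero}\ \mathsf{lo},\qquad \mathsf{lo}\ \mathit{Zero}\ \mathsf{el}.$$

A visible predicate $R$ has one witness $A_R$. For strings $s$ we define

$$N_\varepsilon=A_{\mathit{Init}}\,\mathit{Init},\quad N_{sa}=A_{\mathit{Edge}_a}\mathit{Edge}_a\,N_s,\quad Q_s=N_s\,\mathsf{st}\,\mathsf{el},\quad F_s=A_{\mathit{Fin}}\,\mathit{Fin}\,N_s .$$

Next we describe the intended types. With each tag $g$ we associate a variable $\hat g$, and we put

$$\zeta(t)=[\widehat{\mathit{Zero}},t],\qquad\langle u\rangle=[\widehat{\mathsf{st}},u],\qquad\Box t=[\widehat{\mathsf{box}},t].$$

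Facts are represented by $\ulcorner R(u_1,\dots,u_r)\urcorner=[\hat R,u_1,\dots,u_r]$, except that

$$\begin{aligned}
\ulcorner\mathit{Pred}(u,v)\urcorner&=[\widehat{\mathit{Pred}},o,u,v], & \ulcorner\mathit{Init}(u)\urcorner&=\widehat{\mathit{Init}}\to\langle u\rangle,\\
\ulcorner\mathit{Edge}_a(u,v)\urcorner&=\widehat{\mathit{Edge}}_a\to\langle u\rangle\to\langle v\rangle, & \ulcorner\mathit{Fin}(u)\urcorner&=[\widehat{\mathit{Fin}},\langle u\rangle].
\end{aligned}$$

The place $o$ is reserved for a *tower* $\zeta^k(u)$. Note that $\ulcorner\mathit{Zero}(u)\urcorner=\zeta(u)$.

**Definition 5** For a clause $\gamma=(H\leftarrow J_1,\dots,J_k)$, the *template* of $\mathsf c_\gamma$ is

$$\Box\ulcorner J_1\urcorner\to\cdots\to\Box\ulcorner J_k\urcorner\to\ulcorner H\urcorner .$$

Its *links* are the pairs $(\alpha,\beta)$ of distinct occurrences of the same variable of $\gamma$. The template of $\mathsf b_{\mathit{Pred}}$ is $\Box\ulcorner\mathit{Pred}(x,y)\urcorner$. It has one link, in which $\alpha$ is the occurrence of $x$ and $\beta$ is the place $o$. In templates, each place $o$ holds a new variable.

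Each link of a word yields a *pattern* of that word: put $[y,z]$ at $\alpha$, put $z$ at $\beta$, and put distinct new variables at all other occurrences of variables. In addition, every free principal word except $\mathsf{el}$ has the *long pattern* $[y_1,\dots,y_K]$. Here $K$ exceeds the number of arguments of every substructure of the principal sentences and of the $Q_s$ and $F_s$. The variables of each pattern are used nowhere else.

**Proposition 6** *Let $t$ result from a template by replacing its occurrences of variables, independently, with types containing no pattern variable. Suppose that for a link $(\alpha,\beta)$ it has a variable $u$ at $\alpha$ and a type $t'$ at $\beta$. Then $t$ is unifiable with the pattern of this link iff $u$ does not occur in $t'$.*

*Proof* A unifier $\theta$ satisfies $\theta(u)=[\theta(y),\theta(t')]$, which is impossible if $u$ occurs in $t'$. Otherwise put $\theta(u)=[y,t']$ and $\theta(z)=t'$. Send every pattern variable other than $y,z$ to the image of the corresponding subtype of $t$. □

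For every type $\tau$ occurring as an argument, at any depth, in a pattern, we add a strict word $\mathsf p_\tau$. These words and the opposites of principal words are *auxiliary*. The *pattern sentences* are

- $\bar v\,\mathsf p_{\tau_1}\cdots\mathsf p_{\tau_k}$, for each pattern $[\tau_1,\dots,\tau_k]$ of a word $v$;
- $\mathsf p_\tau\mathsf p_{\tau_1}\cdots\mathsf p_{\tau_k}$, for each word $\mathsf p_\tau$ with $\tau=[\tau_1,\dots,\tau_k]$.

Let $D_\Pi$ be the finite set of principal and pattern sentences. Let $U_\Pi$ be $D_\Pi$ together with all $Q_s$ and $F_s$. For a model $M$ put

$$L_M=D_\Pi\cup\{Q_s: s\text{ labels a path from an initial state of }M\}\cup\{F_s:M\text{ accepts }s\}.$$

If there are no visible predicates, then $U_\Pi=L_M=D_\Pi$.

The language $U_\Pi$ is plain. Indeed, the head and the first argument of a sentence determine its number of arguments, and every proper substructure with the same head and first argument has fewer.

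**Proposition 7** *For every model $M$ of $\Pi$, $L_M$ is the language of an admissible grammar.*

*Proof* Regard the elements of $M$ as new variables. For the elements $u$ with a fact $\mathit{Pred}(u,v)$ choose pairwise distinct numbers $k_u\ge3$, and fill the place $o$ of that fact with $\zeta^{k_u}(u)$. Make the following assignments:

- $g\mapsto\hat g$ for each tag, and $\mathsf{el}\mapsto u$ for each element;
- $\mathsf{hi}\mapsto\zeta^{k_u}(u)$, and $\mathsf{lo}\mapsto\zeta^j(u)$ for $1\le j<k_u$;
- $\mathsf b_R\mapsto\Box\ulcorner J\urcorner$ for each fact $J\in M$ with predicate $R$, and also $\mathsf c_R\mapsto\ulcorner J\urcorner$ if $R$ is a base predicate;
- $\mathsf c_\gamma\mapsto\Box\ulcorner J_1\urcorner\to\cdots\to\Box\ulcorner J_k\urcorner\to\ulcorner H\urcorner$ for each instance of $\gamma$ lying in $M$;
- $\bar v\mapsto\pi$ for each pattern $\pi$ of $v$, and $\mathsf p_\tau\mapsto\tau$.

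We compute the categories of the argument types. Within a pattern, every complex argument $\tau$ has as its first argument a variable that occurs only once. So $\tau$ is not a proper tail of an assigned type, and every argument $\tau$ in a pattern has category $\{\mathsf p_\tau\}$.

Every other complex argument type has some $\hat g$ as its first argument. The only proper tails of assigned types with this property are the types $\ulcorner H\urcorner$ and $\langle v\rangle$. By (M3), no $\zeta(u)$ is assigned to both $\mathsf{lo}$ and $\mathsf c_{\mathit{Zero}}$. Hence:

- the category of $\ulcorner J\urcorner$ consists of witnesses of the predicate of $J$, and is nonempty by (M1);
- the category of $\langle u\rangle$ consists of the $N_s$ such that $s$ leads from an initial state to $u$, and is nonempty by (M4);
- every other argument type has a category consisting of the one word to which it is assigned.

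Every complex assigned type ends in $\mathsf S$, so supplying its arguments produces a sentence. Every complex member of $\mathsf{Tp}(G)$ is a tail of an assigned type, and every variable is an argument type. So the grammar is trim. By the computation above, its sentences are exactly those of $L_M$. Here (M2) guarantees that every principal sentence is obtained.

The only strict word that can have several types is $\mathsf c_{\mathit{Pred}}$. By (M3), two of its types come from distinct first elements $u,u'$. A unifier would identify $u$ with $u'$ and also $\zeta^{k_u}(u)$ with $\zeta^{k_{u'}}(u')$. This is impossible, since $k_u\ne k_{u'}$.

Finally, the types of a word with a long pattern end in $\mathsf S$ after fewer than $K$ arguments, so they do not unify with that pattern. They do not unify with its other patterns by Proposition 6. □

**Proposition 8** *If $G$ is admissible and $D_\Pi\subseteq\mathsf{FL}(G)\subseteq U_\Pi$, then $\mathsf{FL}(G)=L_M$ for some model $M$ of $\Pi$.*

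*Proof* By Proposition 1, all types of $G$ are built with $\to$. We may assume that no pattern variable occurs in $G$.

*Step 1. No type $t$ of a principal word $v$ is unifiable with a pattern $\pi$ of $v$.*

Let $\pi=[\tau_1,\dots,\tau_k]$. Its pattern sentence gives $\bar v$ a type $\pi'=[t_1,\dots,t_k]$, where $t_j$ is a type of $\mathsf p_{\tau_j}$. A pattern sentence has at least two arguments, and it is determined by what remains after one of them is deleted. Hence $\mathsf{CAT}_G(t_j)=\{\mathsf p_{\tau_j}\}$.

By Proposition 1, either $t_j$ is a variable, or it has the form $[t'_1,\dots,t'_l]$ and derives the pattern sentence headed by $\mathsf p_{\tau_j}$. In the second case the same reasoning applies again. By induction, each variable $x$ of $\pi'$ has a category $\{\mathsf p_\tau\}$, and the substitution $x\mapsto\tau$ turns $\pi'$ into $\pi$.

No sentence mixes principal and auxiliary words. So every subtype of $t$ is the type of a structure made of principal words, and $t$ shares no variable with $\pi'$. A unifier of $t$ and $\pi$ would thus yield a unifier of $t$ and $\pi'$, contrary to admissibility.

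*Step 2. The types of the principal words have the intended forms.*

The tags and $\mathsf{el}$ are neither functors nor sentences, so their types are variables. A tag $g$, being strict, has at most one type, which we denote by $\hat g$. We call the types of $\mathsf{el}$ *elements*.

All types of the other free principal words end in $\mathsf S$. Indeed, a type $t_1\to\cdots\to t_k\to x$ has $k<K$ by Proposition 1. It would unify with the long pattern, by sending $x$ to $[y_{k+1},\dots,y_K]$ and $y_j$ to the image of $t_j$ for $j\le k$.

By Proposition 1 again, a type of $\mathsf{lo}$ is $\zeta(t)$ with $\mathsf{CAT}_G(t)\subseteq\{\mathsf{el},\mathsf{lo}\}$, and a type of $\mathsf{hi}$ is $\zeta(t)$ with $\mathsf{CAT}_G(t)=\{\mathsf{lo}\}$. So each type of $\mathsf{hi}$ is $\zeta^k(u)$ for an element $u$ and some $k\ge2$. We call it a tower of $u$. For $j<k$, the category of $\zeta^j(u)$ is included in $\{\mathsf{el},\mathsf{lo}\}$. Therefore:

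$$u\text{ has at most one tower, and if it has one, then }\zeta(u)\text{ is not a type of }\mathsf c_{\mathit{Zero}}.\tag{1}$$

Let $c$ be $\mathsf c_{\mathit{Pred}}$ or $\mathsf c_{\mathit{Sel}}$. The only argument in $U_\Pi$ headed by $c$ is $c$ itself, so a type of $c$ not ending in $\mathsf S$ would be a variable $x$. A principal sentence also gives $c$ a complex type. The variable $x$ cannot occur in it, since $c$ is never an argument of $c$, $\mathsf{hi}$ or $\mathsf{lo}$. These two types would be unifiable. So all types of $c$ end in $\mathsf S$ as well.

We can now read off the remaining types from $U_\Pi$, using Proposition 1, in this order:

- a type of $N_s$ is $\langle u\rangle$ for an element $u$;
- a type of a witness of $R$ is $\ulcorner R(u_1,\dots,u_r)\urcorner$ for elements $u_j$, with some type of $\mathsf{hi}$ in the place $o$ if $R=\mathit{Pred}$;
- a type of $\mathsf b_R$ is $\Box t$, where $t$ is a type of a witness of $R$;
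- a type of $\mathsf c_\gamma$ is $t_1\to\cdots\to t_k\to t$, where $t_j$ is a type of $\mathsf b_{R_j}$ and $t$ is a type of the witness $\mathsf c_\gamma\mathsf b_{R_1}\cdots\mathsf b_{R_k}$.

*Step 3. The model.*

Let $M$ consist of the facts $J$ such that $\ulcorner J\urcorner$ is a type of a witness of the predicate of $J$. For $J=\mathit{Pred}(u,v)$ we require the tower of $u$ in the place $o$.

By Step 1 and Proposition 6, in a type $\Box[\widehat{\mathit{Pred}},o,u,v]$ of $\mathsf b_{\mathit{Pred}}$ the element $u$ occurs in $o$. It differs from $\widehat{\mathit{Zero}}$, because $\mathsf{lo}\,\mathsf{el}\,\mathsf{el}\notin U_\Pi$. So $o$ is the tower of $u$. In the same way, linked places in a type of $\mathsf c_\gamma$ hold equal elements.

Thus every type of $\mathsf c_\gamma$ represents an instance of $\gamma$ lying in $M$. This gives (M1). It also gives (M2), since every $\mathsf c_\gamma$ occurs in $D_\Pi$.

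By (1), the facts $\mathit{Zero}(u)$ and $\mathit{Pred}(u,v)$ are not both in $M$. Also by (1), facts $\mathit{Pred}(u,v)$ and $\mathit{Pred}(u,v')$ give types of the strict word $\mathsf c_{\mathit{Pred}}$ that differ at most in one variable. So $v=v'$ by Proposition 2. The same proposition shows that there is at most one fact $\mathit{Sel}(u)$. This is (M3).

By induction on $s$, the structure $N_s$ has type $\langle u\rangle$ iff $s$ leads from an initial state of $M$ to $u$. Every $\langle u\rangle$ in the type of a visible fact is a type of some $N_s$, by Proposition 1. This gives (M4) and $\mathsf{FL}(G)=L_M$. □

## 5 Universality

We use the theorem of Matiyasevich, Robinson, Davis and Putnam (see Davis 1973) in the following form. Every recursively enumerable (r.e.) relation on $\mathbb N$ is, effectively, a projection of the set of solutions in $\mathbb N$ of a finite system of equations $x=1$, $x+y=z$, $xy=z$.

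**Proposition 9** *From indices of r.e. relations $\rho_1,\dots,\rho_k$ one can compute a program $\Pi_0$, without $\mathit{Sel}$ or visible predicates and with a predicate for each $\rho_j$, such that:*

*(i) Let $M$ be a model of $\Pi_0$, or of an extension of $\Pi_0$ by clauses with new predicates in their conclusions. There is a partial map $u\mapsto|u|$ from elements to $\mathbb N$ such that, for every fact $\rho_j(u_1,\dots,u_r)$ of $M$, the tuple $(|u_1|,\dots,|u_r|)$ is defined and belongs to $\rho_j$.*

*(ii) If all $\rho_j$ are nonempty, then every finite set of true facts $\rho_j(n_1,\dots,n_r)$ is included in a model of $\Pi_0$.*

*Proof* Take the clauses

$$\begin{aligned}
\mathit{Nat}(x)&\leftarrow \mathit{Zero}(y),\mathit{Le}(y,x)\\
\mathit{Le}(x,x)&\leftarrow\\
\mathit{Le}(y,x)&\leftarrow \mathit{Pred}(y',y),\mathit{Le}(y',x)\\
\mathit{Add}(x,y,x)&\leftarrow \mathit{Zero}(y)\\
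\mathit{Add}(x,y,z)&\leftarrow \mathit{Pred}(y,y'),\mathit{Pred}(z,z'),\mathit{Add}(x,y',z')\\
\mathit{Mul}(x,y,z)&\leftarrow \mathit{Zero}(y),\mathit{Zero}(z)\\
\mathit{Mul}(x,y,z)&\leftarrow \mathit{Pred}(y,y'),\mathit{Mul}(x,y',z'),\mathit{Add}(z',x,z).
\end{aligned}$$

For each $\rho_j$ add one clause with conclusion $\rho_j(x_1,\dots,x_r)$. Its premises are the equations of a system for $\rho_j$, together with $\mathit{Nat}(x)$ for every variable $x$ of the clause. The equation $x=1$ is written $\mathit{Pred}(x,y),\mathit{Zero}(y)$.

(i) Put $|u|=0$ if $\mathit{Zero}(u)\in M$, and $|u|=|v|+1$ if $\mathit{Pred}(u,v)\in M$ and $|v|$ is defined. By (M3) this is unambiguous. Moreover, if $|u|$ is defined and $\mathit{Pred}(u,v)\in M$, then $|v|=|u|-1$.

Suppose $\mathit{Nat}(u)\in M$. By (M1) we obtain facts $\mathit{Le}(u_0,u),\mathit{Le}(u_1,u),\dots$ with $|u_i|=i$, and we can continue until $u_i=u$. The $u_i$ are distinct and $M$ is finite, so this happens. Thus $|u|$ is defined.

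Now let $|u|$ and $|v|$ be defined. Induction on $|v|$, using (M1), shows that $\mathit{Add}(u,v,w)\in M$ implies $|w|=|u|+|v|$. A second induction shows that $\mathit{Mul}(u,v,w)\in M$ implies $|w|=|u|\,|v|$. The claim follows.

(ii) Enlarge the given set so that it has a true fact for every $\rho_j$. Choose $N\ge1$ bounding a solution of the relevant system for each of these facts. Add all true facts about $\mathit{Zero},\mathit{Pred},\mathit{Nat},\mathit{Le},\mathit{Add},\mathit{Mul}$ on $\{0,\dots,N\}$. □

Let $V_0=\{\mathsf{w,d,e,f,n,m}\}$.

**Theorem 10** *Let $\mathcal F$ be the family of languages of an r.e. set of finite automata over an alphabet $\Sigma$. There are pairwise disjoint nonempty sets $B$ and $B_s$ ($s\in\Sigma^*$) of binary structures over $V_0$, and a finite set $D\subseteq B$, such that for*

$$L_X=B\cup\bigcup_{s\in X}B_s\qquad(X\subseteq\Sigma^*)$$

*we have*

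$$\{L:\ L\text{ is optimal and }D\subseteq L\subseteq L_{\Sigma^*}\}=\{L_X:X\in\mathcal F\}.$$

*All these languages are discoverable. The set $D$ is computable from an index of the set of automata. A grammar for $L_X$ is computable from this index and an automaton for any regular $X$.*

*Proof* Add a letter $\#$. Replace each given automaton, with language $X$, by a complete deterministic automaton for $X'=\{\varepsilon\}\cup\#X$. Each of the new automata has both an accepting and a rejecting reachable state. Below, $a$ ranges over the enlarged alphabet.

Identify effectively with $\mathbb N$ the disjoint union of the state sets of all complete deterministic automata over that alphabet. Let $\mathit{Next}_a$ be the transition relations, and let $\mathit{Yes}$ and $\mathit{No}$ be the sets of accepting and rejecting states. Let $\mathit{Start}$ be the r.e. set of initial states of our automata. Take $\Pi_0$ for these relations from Proposition 9, and obtain $\Pi$ by adding

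$$\begin{aligned}
\mathit{Init}(x)&\leftarrow\mathit{Sel}(x),\mathit{Start}(x),\mathit{Go}(x)\\
\mathit{Edge}_a(x,y)&\leftarrow\mathit{Next}_a(x,y),\mathit{Go}(y)\\
\mathit{Fin}(x)&\leftarrow\mathit{Yes}(x)\\
\mathit{Go}(x)&\leftarrow\mathit{Fin}(x),\ \big(\mathit{Edge}_a(x,y_a)\big)_a\\
\mathit{Go}(x)&\leftarrow\mathit{No}(x),\ \big(\mathit{Edge}_a(x,y_a)\big)_a .
\end{aligned}$$

The last two clauses have one premise $\mathit{Edge}_a(x,y_a)$ for each letter.

Let $M$ be a model of $\Pi$. By (M1)–(M3) it has exactly one initial state $u_0$, and $|u_0|$ is the initial state of one of our automata $\mathcal A$. If a string $s$ leads in $M$ from $u_0$ to $u$, then $|u|$ is the state of $\mathcal A$ after $s$, and $\mathit{Go}(u)\in M$. So $u$ has an outgoing edge for every letter. Furthermore, $\mathit{Fin}(u)\in M$ iff $|u|$ is accepting. Thus every string labels a path from $u_0$, and $M$ accepts the language of $\mathcal A$.

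Conversely, each of our automata $\mathcal A$ yields a model. Take the visible facts describing its reachable part, $\mathit{Go}$ for all reachable states, and $\mathit{Sel}$ for the initial state. Supply the remaining premises by Proposition 9(ii). Both clauses for $\mathit{Go}$ are used, so (M2) holds.

By Propositions 7 and 8, the languages of admissible grammars between $D_\Pi$ and $U_\Pi$ are therefore exactly the sets

$$C\cup\{F_{\#s}:s\in X\},\quad X\in\mathcal F,$$

where $C$ consists of $D_\Pi$, of $F_\varepsilon$, and of all the $Q_s$ over the enlarged alphabet. Put

$$B=(C^\circ)^+,\qquad B_s=\{F_{\#s}^{\,*}\}^+,\qquad D=D_\Pi^\circ\cup\{\mathsf m(\mathsf{n\,n}),\ \mathsf m(\mathsf m(\mathsf{n\,n}))\}.$$

By Propositions 4 and 5, the optimal languages between $D$ and $(U_\Pi^\circ)^+$ are exactly the $L_X$ with $X\in\mathcal F$, and they are discoverable. Since $L_X\subseteq L_{\Sigma^*}\subseteq(U_\Pi^\circ)^+$, the equality follows.

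For regular $X$, the set $L_X$ is effectively a regular tree language whose substructures have boundedly many arguments. So a grammar for it can be computed. □

We write $\mathcal W_i$ for the $i$-th r.e. subset of $\mathbb N$.

**Theorem 11** *Over $V_0$, both of the following problems are $\Sigma^0_1$-complete, hence undecidable:*

*(i) whether a given finite set of structures is an optimal language;*

*(ii) whether the language of a given grammar is discoverable.*

*Proof* Both problems are r.e., since equivalence of grammars is decidable.

For (i), let $\Pi$ be the program of Proposition 9 for the single relation $\mathcal W_i$. It has a model iff $\mathcal W_i\ne\emptyset$. By Propositions 4, 7 and 8, this holds iff the finite set $D_\Pi^\circ$ is optimal.

For (ii), apply Theorem 10 to the family that is $\{a^*\}$ if $\mathcal W_i\neq\emptyset$ and is empty otherwise. Then $L_{a^*}$ is discoverable iff $\mathcal W_i\ne\emptyset$. □

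In particular, no computable function of $G$ bounds the size of a smallest sample from which a discoverable language $\mathsf{FL}(G)$ can be discovered.

## 6 Learnable Classes

From now on the lexicon is fixed, finite, and includes $V_0$. A *learning function* is a partial computable map from finite sequences of structures to grammars. It *learns* $L$ if, on every enumeration of $L$, it is eventually defined and constant, with a grammar for $L$ as its value. It is *prudent* if it learns the language of each of its values. It is *conservative* if it keeps a conjecture whenever the next example belongs to the language of that conjecture.

A *tell-tale* for $L$ in a class $\mathcal C$ is a finite $T\subseteq L$ such that no $L'\in\mathcal C$ satisfies $T\subseteq L'\subsetneq L$. The following facts are standard.

**Proposition 12** *(i) Every member of a learnable class has a tell-tale in it (Angluin 1980).*

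*(ii) If $\mathcal C$ consists of the languages of an r.e. set of grammars, then one function learns all members of $\mathcal C$ that have a tell-tale in $\mathcal C$.*

*(iii) If $\mathcal C$ is learnable and a categorial language $L$ has a tell-tale $T$ in $\mathcal C$, then $\mathcal C\cup\{L\}$ is learnable.*

*Proof* (ii) After $n$ examples, consider those of the first $n$ grammars that generate the sample. Output the first one whose language is minimal among them. The first grammar for the target eventually qualifies, because of the tell-tale. Each earlier grammar either misses an example or generates a proper superset of the target, so it is eventually rejected.

(iii) Output a fixed grammar for $L$ when the sample lies between $T$ and $L$. Otherwise follow a learning function for $\mathcal C$. □

**Definition 6** An optimal language is *safe* if it has a tell-tale in the class of all optimal languages.

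**Proposition 13** *The safe languages form a learnable class containing all nonempty languages of rigid grammars. An optimal language $L$ is safe iff $\mathcal C\cup\{L\}$ is learnable for every learnable class $\mathcal C$ of optimal languages.*

*Proof* Learnability follows from Proposition 12(ii). The nonempty rigid languages are discoverable and form a learnable class (Kanazawa 1998). By Proposition 3, an optimal grammar whose language is included in a rigid language is itself rigid. So a tell-tale among rigid languages is a tell-tale among all optimal ones.

A safe language can be added to $\mathcal C$ by Proposition 12(iii). Suppose that $L$ is not safe. By search we find optimal languages $L_1,L_2,\ldots\subsetneq L$ such that $L_j$ contains the first $j$ members of $L$ and a member of $L\setminus L_i$ for each $i<j$. Each $L_i$ includes only finitely many languages of this sequence, so it has a tell-tale in the sequence. The sequence is therefore a learnable class, by Proposition 12(ii). But $L$ has no tell-tale in it. □

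A primitive type has *order* $0$. The order of any other type exceeds by one the greatest order of its arguments.

**Proposition 14** *For each $r$, the class of optimal grammars whose types have order at most $r$ is learnable.*

*Proof* Let $L$ be a language of this class, and let $k$ bound the number of arguments of its substructures. If $G$ is in the class and $\mathsf{FL}(G)\subseteq L$, then every member of $\mathsf{Tp}(G)$ has at most $k$ arguments, by Proposition 1. Together with the bound $r$, this leaves finitely many shapes of types. By Proposition 2, a word has at most one type of each shape.

So $L$ includes only finitely many languages of the class, and it has a tell-tale. Apply Proposition 12(ii). □

Without a bound on the order, Theorem 10 applies. In its notation, for $X\in\mathcal F$,

$$L_X\text{ is safe}\iff L_X\text{ has a tell-tale in }\{L_Y:Y\in\mathcal F\}\iff X\text{ has a tell-tale in }\mathcal F.\tag{2}$$

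Indeed, a tell-tale $T$ for $L_X$ gives the tell-tale $\{s:B_s\cap T\ne\emptyset\}$ for $X$. Conversely, given a tell-tale for $X$, take $D$ together with one member of $B_s$ for each of its strings $s$. This is a tell-tale for $L_X$ among all optimal languages.

Among all categorial languages, the finite ones form a maximal learnable class (Gold 1967; see Jain et al. 1999 on such classes). Among optimal languages there is no such class.

**Theorem 15** *For every learnable class $\mathcal C$ of optimal languages there is a discoverable language $L\notin\mathcal C$ such that $\mathcal C\cup\{L\}$ is learnable.*

*Proof* Apply Theorem 10 to the family of cofinite subsets of $a^*$. If $\mathcal C$ contains no $L_X$, take $L=L_{a^*}$. Then $D$ is a tell-tale for $L$ in $\mathcal C$.

Otherwise let $L_X\in\mathcal C$ have the tell-tale $T$ in $\mathcal C$. Choose $s\in X$ with $B_s\cap T=\emptyset$, and take $L=L_{X\setminus\{s\}}$. Since $T\subseteq L\subsetneq L_X$, we have $L\notin\mathcal C$, and $T$ is a tell-tale for $L$ in $\mathcal C$.

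In both cases Proposition 12(iii) applies. □

Below we put $X_n=\{a^j:j\le n\}$, and we use the $\Sigma^0_2$-completeness of $\{i:\mathcal W_i\text{ is finite}\}$ (Soare 1987).

**Theorem 16** *Given a finite set $D$ and a grammar $G$, it is $\Pi^0_3$-complete to decide whether the class of optimal languages $L$ with $D\subseteq L\subseteq\mathsf{FL}(G)$ is learnable.*

*Proof* By Proposition 12, the class is learnable iff each of its members has a tell-tale in it. Since inclusion is decidable, this is a $\Pi^0_3$ condition.

Every $\Pi^0_3$ set has the form $\{i:\text{for all } j,\ \mathcal W_{f(i,j)}\text{ is finite}\}$ with $f$ computable. Let $\mathcal F$ consist of all $b^ja^*$ and all $b^jX_n$ with $n\in\mathcal W_{f(i,j)}$. Its finite members are their own tell-tales, and $b^ja^*$ has a tell-tale iff $\mathcal W_{f(i,j)}$ is finite. Apply Theorem 10 and (2). □

**Theorem 17** *Let $\mathcal C$ be a learnable class containing all safe languages. Then the set of optimal grammars $G$ with $\mathsf{FL}(G)\in\mathcal C$ is $\Sigma^0_2$-hard. For the class of safe languages itself, this set is $\Sigma^0_2$-complete.*

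*Proof* Apply Theorem 10 to $\mathcal F=\{a^*\}\cup\{X_n:n\in\mathcal W_i\}$, and find by search an optimal grammar $G_i$ for $L_{a^*}$.

If $\mathcal W_i$ is finite, then $L_{a^*}$ is safe by (2), and so it belongs to $\mathcal C$. Suppose that $\mathcal W_i$ is infinite. The languages $L_{X_n}$, $n\in\mathcal W_i$, are safe by (2), so they belong to $\mathcal C$. They leave $L_{a^*}$ without a tell-tale in $\mathcal C$, and therefore $L_{a^*}\notin\mathcal C$.

Thus $\mathsf{FL}(G_i)\in\mathcal C$ iff $\mathcal W_i$ is finite. Finally, Definition 6 is a $\Sigma^0_2$ condition. □

So every learnable class of optimal grammars given by a decidable condition, such as semi-rigidness, misses some safe language. Marciniec (2005) observes that his learning function is not prudent. For the safe languages this cannot be avoided.

**Corollary 18** *A function that learns all safe languages is neither prudent nor conservative.*

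*Proof* A prudent function learns exactly the languages of its values. The set of optimal grammars for these languages is then r.e., contrary to Theorem 17.

For conservativeness we adapt an argument of Angluin (1980). Given a Turing machine, let $\mathcal F$ contain $a^*$, and also $X_n$ if the machine halts in exactly $n$ steps. By (2), every $L_X$ with $X\in\mathcal F$ is safe. Search for a finite sequence of members of $L_{a^*}$ on which the function outputs a grammar for $L_{a^*}$. Compute $k$ such that this sequence lies in $L_{X_k}$.

Suppose that the machine halts in $n\ge k$ steps. Then the sequence extends to an enumeration of the safe language $L_{X_n}\subsetneq L_{a^*}$, on which a conservative function never abandons its wrong conjecture. So if the function is conservative, the machine halts in fewer than $k$ steps or not at all. This would decide the halting problem. □

## References

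Angluin, Dana. 1980. Inductive inference of formal languages from positive data. *Information and Control* 45:117–135.

Apt, Krzysztof R., Howard A. Blair, and Adrian Walker. 1988. Towards a theory of declarative knowledge. In J. Minker, ed., *Foundations of Deductive Databases and Logic Programming*, pages 89–148. Morgan Kaufmann.

Besombes, Jérôme and Jean-Yves Marion. 2008. Learning discrete categorial grammars from structures. *RAIRO Theoretical Informatics and Applications* 42(1):165–182.

Buszkowski, Wojciech. 1987. Discovery procedures for categorial grammars. In E. Klein and J. van Benthem, eds., *Categories, Polymorphism and Unification*. Universiteit van Amsterdam.

Buszkowski, Wojciech and Gerald Penn. 1990. Categorial grammars determined from linguistic data by unification. *Studia Logica* 49(4):431–454.

Chandra, Ashok K. and Moshe Y. Vardi. 1985. The implication problem for functional and inclusion dependencies is undecidable. *SIAM Journal on Computing* 14(3):671–677.

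Costa Florêncio, Christophe and Henning Fernau. 2012. On families of categorial grammars of bounded value, their learnability and related complexity questions. *Theoretical Computer Science* 452:21–38.

Davis, Martin. 1973. Hilbert's tenth problem is unsolvable. *American Mathematical Monthly* 80(3):233–269.

Dziemidowicz, Barbara. 2002. Optimal unification and learning algorithms for categorial grammars. *Fundamenta Informaticae* 49(4):313–324.

Gold, E. Mark. 1967. Language identification in the limit. *Information and Control* 10:447–474.

Jain, Sanjay, Daniel Osherson, James S. Royer, and Arun Sharma. 1999. *Systems that Learn*. MIT Press, 2nd edn.

Kanazawa, Makoto. 1998. *Learnable Classes of Categorial Grammars*. CSLI Publications.

Marciniec, Jacek. 2004. Optimal unification of infinite sets of types. *Fundamenta Informaticae* 62(3–4):395–407.

Marciniec, Jacek. 2005. Learnability of some classes of optimal categorial grammars. In J. Rogers, ed., *Proceedings of FG-MoL 2005*. CSLI Publications.

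Mitchell, John C. 1983. The implication problem for functional and inclusion dependencies. *Information and Control* 56:154–173.

Soare, Robert I. 1987. *Recursively Enumerable Sets and Degrees*. Springer.

van Benthem, Johan. 1987. Categorial equations. In E. Klein and J. van Benthem, eds., *Categories, Polymorphism and Unification*. Universiteit van Amsterdam.

Vishnikin, Maxim and Alexander Okhotin. 2025. Categorial grammars with unique category assignment. arXiv:2505.14559.
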